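# A Short Proof of Local Exponential Input-to-State Stability of Lagrangian Latent Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Friedl et al. showed that the latent tracking error of a reduced-order PD+ controller is locally exponentially input-to-state stable with respect to modeling and projection errors. Like the classical proofs for PD+ control, theirs adds a small cross term to the energy and tunes it to satisfy two matrix inequalities. This paper proves the same theorem with no small parameter and no block-matrix test. The sum of the error momentum and the stiffness term obeys a stable first-order equation, so adding its square to a multiple of the energy gives a strict Lyapunov function. The hypotheses are those of the original proof: full actuation, arbitrary positive-definite gains, a compact operating region and, to keep trajectories in that region, small initial errors and disturbances. The estimate transfers to the embedded submanifold when the disturbance is lifted through the encoder. This recovers the embedded theorem of Friedl et al. under a velocity identity used in its derivation. An example shows that their embedded error equation can be unstable when that identity fails.**

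## I. Introduction

Energy is the natural stability certificate for mechanical systems under proportional-derivative (PD) feedback. It underlies both set-point regulation [1] and PD+ trajectory tracking [2]. Its rate of decrease, however, involves only the velocity error. Any proof of exponential convergence or of input-to-state stability (ISS) must therefore recover the position error by other means.

The same issue arises in the control of high-dimensional systems through learned models. Friedl et al. [3] apply PD+ control in the latent space of a reduced-order Lagrangian neural network (RO-LNN) [4]. Their main theorem [3, Thm. 1] states that the latent error dynamics are locally exponentially ISS. A companion result [3, Thm. 2] concerns the decoded error on the embedded submanifold.

The standard way to recover the position error is to add a small position–velocity cross term to the energy. It appears in the work of Wen and Bayard [5] and Koditschek [6], in the textbook treatment [7], and in port-Hamiltonian form in [8]. It is also the route taken in [3]. Since the cross term is indefinite, its weight must be small enough for two purposes: the function must stay positive, and its derivative must become negative. In [3], each is checked by a Schur complement.

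A second approach combines energy dissipation with detectability of the state from the velocity. Angeli [9] used this principle for PD-controlled robots, and Arcak and Teel [10] and Guiver [11] used it for Lur'e systems. It requires an auxiliary function certifying detectability. In [11, Lemma 3.2], for instance, this function comes from an existence result for constant detectable pairs of matrices.

In this paper, we follow the second principle and observe that, for PD+ dynamics, the auxiliary function can be read off the equation of motion. With inertia $\check M$, proportional gain $\check K_p$ and error $\check e$, the vector $w=\check M\dot{\check e}+\check K_p\check e$ is the output of a stable first-order filter driven by the velocity error and the disturbance. Two scalar inequalities then give the theorem (Sec. III-B). Squares of similar combinations are familiar from the sliding variable of Slotine and Li [12] and from the energy for Hessian-damped dynamics of Alvarez et al. [13]. There, the controller or the damping is matched to the combination, whereas here the dynamics are left unchanged.

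In summary, this paper provides *(1)* a short, self-contained proof of [3, Thm. 1] under the hypotheses of its original proof, *(2)* its transfer to the embedded submanifold, which gives [3, Thm. 2] under the velocity identity used there, and *(3)* an example showing that this restriction cannot simply be dropped.

## II. Preliminaries

This section fixes the setting of [3]. All maps and system matrices are smooth. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

### A. Lagrangian Systems

A fully actuated system on an open set $\mathcal Q\subseteq\mathbb R^n$ obeys

$$M(q)\ddot q+\big(C(q,\dot q)+D(q)\big)\dot q+g(q)=\tau_c. \tag{1}$$

The inertia $M$ is symmetric positive definite (SPD), the damping $D$ is positive semi-definite, and $g$ is the gradient of the potential. The Coriolis matrix has entries

$$C_{ij}=\tfrac12\sum_k\big(\partial_kM_{ij}+\partial_jM_{ik}-\partial_iM_{jk}\big)\dot q_k. \tag{2}$$

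The last two terms cancel in $C_{ij}+C_{ji}$. Hence, along every curve,

$$\dot M=C+C^\top. \tag{3}$$

### B. Reduced-order Models

Let $\check{\mathcal Q}\subseteq\mathbb R^d$ be open. An encoder $\rho_{\mathcal Q}:\mathcal Q\to\check{\mathcal Q}$ and a decoder $\varphi_{\mathcal Q}:\check{\mathcal Q}\to\mathcal Q$ satisfy $\rho_{\mathcal Q}\circ\varphi_{\mathcal Q}=\mathrm{id}$. Their lifts

$$\rho(q,\dot q)=\big(\rho_{\mathcal Q}(q),\,d\rho_{\mathcal Q}|_q\,\dot q\big),\qquad \varphi(\check q,\dot{\check q})=\big(\varphi_{\mathcal Q}(\check q),\,d\varphi_{\mathcal Q}|_{\check q}\,\dot{\check q}\big)$$

then satisfy $\rho\circ\varphi=\mathrm{id}$. In particular, $J=d\varphi_{\mathcal Q}|_{\check q}$ and $L=d\rho_{\mathcal Q}|_{\varphi_{\mathcal Q}(\check q)}$ satisfy $LJ=I$.

The nominal reduced parameters are

$$\check M=J^\top MJ,\qquad \check D=J^\top DJ,\qquad \check g=J^\top g,$$

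with $M,D,g$ evaluated at $\varphi_{\mathcal Q}(\check q)$. Thus $\check M$ is SPD and $\check D$ is positive semi-definite. The matrix $\check C$ is obtained from $\check M$ by (2), so (3) also holds for $\check M$ and $\check C$. A RO-LNN supplies approximations $\check M_\theta,\check C_\theta,\check D_\theta,\check g_\theta$. How they are trained plays no role below.

## III. Stability of RO-LNN-based Control

### A. Control Law and Operating Region

Fix a compact operating region $\mathcal N\subset\mathcal{TQ}$ and a smooth reference with $(q_d,\dot q_d)\in\mathcal N$ and $\ddot q_d$ bounded. Write

$$\check q=\rho_{\mathcal Q}(q),\qquad \check q_d=\rho_{\mathcal Q}(q_d),\qquad \check e=\check q-\check q_d,\qquad \check x=(\check e,\dot{\check e}).$$

For constant SPD gains $\check K_p,\check K_d$, the controller of [3] applies $\tau_c=d\rho_{\mathcal Q}|_q^\top\check\tau_c$, where

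$$\check\tau_c=\check M_\theta\ddot{\check q}_d+(\check C_\theta+\check D_\theta)\dot{\check q}_d+\check g_\theta-\check K_p\check e-\check K_d\dot{\check e}. \tag{4}$$

All reduced parameters are evaluated at the current latent state $(\check q,\dot{\check q})$.

The analysis in [3] takes place on a neighborhood $\Omega_{\mathcal N}$ of $\check x=0$ whose errors correspond to states in $\mathcal N$. With the compact set $\check{\mathcal N}=\rho(\mathcal N)$, we need only the following consequence:

$$\big(\check q_d(t),\dot{\check q}_d(t)\big)+\Omega_{\mathcal N}\subseteq\check{\mathcal N}\qquad\text{for all }t\ge0. \tag{5}$$

### B. Stability and Convergence in the Latent Space

*1) Closed-loop dynamics:* Let $\ddot{\check q}_{\rm nom}=\check M^{-1}\big(\check\tau_c-(\check C+\check D)\dot{\check q}-\check g\big)$ be the acceleration predicted by the nominal reduced model. The dynamic modeling and projection alignment disturbances of [3] are

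$$\begin{aligned}
\check\Delta_\theta&=(\check M_\theta-\check M)\ddot{\check q}_d+(\check C_\theta-\check C+\check D_\theta-\check D)\dot{\check q}_d+\check g_\theta-\check g,\\
\check\Delta_\perp&=\check M(\ddot{\check q}-\ddot{\check q}_{\rm nom}).
\end{aligned}$$

For completeness, we first rederive the error equation [3, Eq. (18)] that the theorem is about.

> **Proposition 1** (Error equation). *Along the closed loop (1), (4),*
> $$\check M\ddot{\check e}+(\check C+\check D+\check K_d)\dot{\check e}+\check K_p\check e=\check\Delta, \tag{6}$$
> *where $\check\Delta=\check\Delta_\theta+\check\Delta_\perp$ is uniformly bounded while $(q,\dot q)\in\mathcal N$.*

*Proof.* By the definition of $\check\Delta_\perp$,

$$\check M\ddot{\check q}+(\check C+\check D)\dot{\check q}+\check g=\check\tau_c+\check\Delta_\perp.$$

Subtracting $\check M\ddot{\check q}_d+(\check C+\check D)\dot{\check q}_d+\check g$ and inserting (4) gives (6). By (1) and the chain rule, $\ddot{\check q}$ is a continuous function of $(q,\dot q,q_d,\dot q_d,\ddot q_d)$, and hence so is $\check\Delta$. These arguments range over a compact set. ∎

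From here on, $\check\Delta$ may be any bounded measurable signal, and differential relations hold almost everywhere. The proof uses twice the error energy and one additional vector,

$$E=\dot{\check e}^\top\check M\dot{\check e}+\check e^\top\check K_p\check e,\qquad w=\check M\dot{\check e}+\check K_p\check e.$$

> **Corollary 1** (Energy and filter identities). *With $F=\check M+\check C^\top-\check D-\check K_d+\check K_p$, every solution of (6) satisfies*
> $$\dot E=-2\dot{\check e}^\top(\check D+\check K_d)\dot{\check e}+2\dot{\check e}^\top\check\Delta, \tag{7}$$
> $$\dot w+w=F\dot{\check e}+\check\Delta. \tag{8}$$

*Proof.* Differentiating and using (3) gives

$$\begin{aligned}
\dot E&=2\dot{\check e}^\top\big(\check M\ddot{\check e}+\check K_p\check e+\check C\dot{\check e}\big),\\
\dot w+w&=\check M\ddot{\check e}+\check K_p\check e+\big(\check C+\check C^\top+\check K_p+\check M\big)\dot{\check e}.
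\end{aligned}$$

In both lines, substitute $\check M\ddot{\check e}+\check K_p\check e$ from (6). ∎

The right-hand side of (8) has no term proportional to the position error. Apart from the disturbance, $w$ is driven only by the velocity error, which is what the energy balance (7) controls.

*2) Exponential ISS estimate:* We can now prove the main theorem. In an estimate at time $t$, $\|\cdot\|_\infty$ denotes the essential supremum over $[0,t]$.

> **Theorem 1** (Latent ISS; [3, Thm. 1]). *Let $\check K_p,\check K_d$ be any SPD gains and assume (5). There are a compact neighborhood $\Omega_0\subset\Omega_{\mathcal N}$ of the origin and constants $c,\lambda,\gamma,\delta>0$, independent of the solution and the disturbance, with the following properties.*
>
> *(i) Every solution of (6) whose latent state lies in $\check{\mathcal N}$ during $[0,t]$ satisfies*
> $$\|\check x(t)\|\le c\,e^{-\lambda t}\|\check x(0)\|+\gamma\|\check\Delta\|_\infty. \tag{9}$$
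>
> *(ii) If $\check x(0)\in\Omega_0$, and $\|\check\Delta\|\le\delta$ whenever $\check x\in\Omega_{\mathcal N}$, then the solution exists, stays in $\Omega_{\mathcal N}$ and satisfies (9) for all $t\ge0$.*

*Proof.* (i) Let $k=\lambda_{\min}(\check K_d)$ and $b=\max_{\check{\mathcal N}}\|F\|$. Young's inequality in (7), and squaring (8), give

$$\begin{aligned}
\dot E&\le-k\|\dot{\check e}\|^2+k^{-1}\|\check\Delta\|^2,\\
\tfrac{d}{dt}\|w\|^2+\|w\|^2&\le\|\dot w+w\|^2\le2b^2\|\dot{\check e}\|^2+2\|\check\Delta\|^2.
\end{aligned}$$

Add $a=(1+2b^2)/k$ times the first line to the second. With $\vartheta=aE+\|w\|^2$ and $\beta=2+a/k$, this yields

$$\dot\vartheta\le-\big(\|w\|^2+\|\dot{\check e}\|^2\big)+\beta\|\check\Delta\|^2. \tag{10}$$

Both $\vartheta$ and $\|w\|^2+\|\dot{\check e}\|^2$ are sums of squares that vanish only at $\check x=0$, since $\dot{\check e}=w=0$ forces $\check K_p\check e=0$. They are quadratic in $\check x$, with coefficients continuous in $\check q$. Compactness of $\check{\mathcal N}$ and of the unit sphere therefore gives $v_1,v_2,\lambda>0$ such that

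$$v_1\|\check x\|^2\le\vartheta\le v_2\|\check x\|^2,\qquad 2\lambda\vartheta\le\|w\|^2+\|\dot{\check e}\|^2.$$

Thus $\dot\vartheta\le-2\lambda\vartheta+\beta\|\check\Delta\|^2$. Multiplying by $e^{2\lambda t}$ and integrating,

$$v_1\|\check x(t)\|^2\le v_2e^{-2\lambda t}\|\check x(0)\|^2+\tfrac{\beta}{2\lambda}\|\check\Delta\|_\infty^2.$$

Taking square roots gives (9), with $c=\sqrt{v_2/v_1}\ge1$ and $\gamma=\sqrt{\beta/(2\lambda v_1)}$.

(ii) Choose $r>0$ with $\{\|\check x\|\le r\}\subset\Omega_{\mathcal N}$, and set $\Omega_0=\{\|\check x\|\le r/(3c)\}$ and $\delta=r/(3\gamma)$. At a first time with $\|\check x\|=r$, (5) and (9) would give $r\le2r/3$. Hence $\|\check x\|<r$ throughout. The latent state then stays in the compact set $\check{\mathcal N}$, so the solution extends to all $t\ge0$ and (i) applies. ∎

> **Remark 1** (Agreement with the original statement). Inequality (9) is the conclusion of [3, Thm. 1]. The printed statement has $\check x(t)$ on the right, a misprint for the $\check x(0)$ in its proof. The smallness condition in (ii) is also imposed in [3, App. D]. Confinement requires such a condition, since a constant input drives solutions of $\ddot e+\dot e+e=\Delta$ to $e=\Delta$.
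>
> For the plant, the theorem is applied to the signal $\check\Delta_\theta+\check\Delta_\perp$ along the closed-loop trajectory. In [3], $\check x\in\Omega_{\mathcal N}$ entails $(q,\dot q)\in\mathcal N$. So if $\check x(0)\in\Omega_0$ and the bound of Proposition 1 is at most $\delta$, the argument for (ii) keeps the plant in the compact set $\mathcal N$, and its trajectory exists for all time.

### C. Stability and Convergence on the Embedded Submanifold

*1) Transfer of the estimate:* Set $\tilde e=\varphi_{\mathcal Q}(\check q)-\varphi_{\mathcal Q}(\check q_d)$ and $\tilde x=(\tilde e,\dot{\tilde e})$. We lift the disturbance in the same way as the control torque on the submanifold, $\tilde\Delta=L^\top\check\Delta$. No second Lyapunov argument is needed.

> **Theorem 2** (Embedded ISS for the lifted disturbance). *Under the assumptions of Theorem 1, there is $\ell\ge1$ such that every solution of (6) whose latent state lies in $\check{\mathcal N}$ during $[0,t]$ satisfies*
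> $$\|\tilde x(t)\|\le\ell^2c\,e^{-\lambda t}\|\tilde x(0)\|+\ell^2\gamma\|\tilde\Delta\|_\infty. \tag{11}$$
> *For solutions starting in $\check{\mathcal N}$ with $\|\tilde x(0)\|$ and $\sup_t\|\tilde\Delta(t)\|$ sufficiently small, this holds for all $t\ge0$.*

*Proof.* Smooth maps are Lipschitz on compact sets. Let $\ell\ge1$ be a Lipschitz constant for $\varphi$ on $\check{\mathcal N}$ and for $\rho$ on $\varphi(\check{\mathcal N})$, chosen also to bound $\|J\|$ on $\check{\mathcal N}$. We have $\tilde x=\varphi(\check q,\dot{\check q})-\varphi(\check q_d,\dot{\check q}_d)$, $\rho\circ\varphi=\mathrm{id}$ and $\check\Delta=J^\top\tilde\Delta$. Therefore

$$\|\tilde x\|\le\ell\|\check x\|,\qquad\|\check x\|\le\ell\|\tilde x\|,\qquad\|\check\Delta\|\le\ell\|\tilde\Delta\|,$$

and (9) gives (11). If $\|\tilde x(0)\|\le r/(3c\ell)$ and $\|\tilde\Delta\|\le\delta/\ell$, Theorem 1(ii) applies. ∎

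*2) Relation to the projected error equation:* The embedded theorem [3, Thm. 2] is stated for

$$\tilde M\ddot{\tilde e}+(\tilde C+\tilde D+\tilde K_d)\dot{\tilde e}+\tilde K_p\tilde e=\tilde\Delta_\theta+\tilde\Delta_\perp. \tag{12}$$

With $P=JL$, and $M,C,D$ evaluated at $\varphi(\check q,\dot{\check q})$, its coefficients are

$$\begin{gathered}
\tilde M=P^\top MP,\qquad\tilde C=P^\top(CP+M\dot P),\qquad\tilde D=P^\top DP,\\
\tilde K_d=L^\top\check K_dL,\qquad\tilde K_p\tilde e=L^\top\check K_p\check e.
\end{gathered}$$

The derivation of (12) in [3, App. E] substitutes the velocity identity

$$\dot{\check e}=L\dot{\tilde e}. \tag{13}$$

> **Proposition 2.** *Along every trajectory on the submanifold that satisfies (13), the left-hand side of (12) is $L^\top$ times that of (6). Hence $\tilde\Delta_\theta+\tilde\Delta_\perp=\tilde\Delta$, and (11) is the estimate of [3, Thm. 2]. Identity (13) holds whenever the reference is constant, the encoder is affine, or the decoder is affine.*

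*Proof.* This is a chain-rule computation, given in App. A. ∎

> **Remark 2.** For a nonlinear autoencoder and a moving reference, (13) can fail. Equation (12) with zero right-hand side can then be unstable, as App. B shows. Thus [3, Thm. 2], read as an ISS property of (12) with its right-hand side as input, needs a restriction, and we prove it only under (13). Theorems 1 and 2 do not use (13).

## IV. Discussion

The simplification comes from identity (8). The classical cross-term proofs perturb the energy by an indefinite term, and must then find a weight that satisfies two definiteness conditions at once. Here the added term is a square, so $\vartheta$ is positive definite for every $a>0$. The weight is then read off from the coefficient of $\|\dot{\check e}\|^2$. Expanding $\|w\|^2$ does reveal a cross term, but it never has to be estimated. Compared with the general detectability approach, no auxiliary existence result is needed, because the filter in (8) has state matrix $-I$ for every inertia and every choice of gains.

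The proof also dispenses with the separate disturbance-free analysis and the threshold argument of [3]. That saving is due to the standard dissipation form of ISS Lyapunov inequalities [14]. Nominal exponential stability [3, Cor. 2] is the case $\check\Delta=0$ of (9).

The constants are not optimized, and we do not claim a better convergence rate. The results concern the latent and decoded errors. Stability of the remaining $n-d$ degrees of freedom, conjectured in [3], is not addressed.

## Appendix

Neither appendix is used in the proofs of Theorems 1 and 2.

### A. Proof of Proposition 2 — The Projected Error Equation

Insert $\check M_{ij}=(\partial_i\varphi_{\mathcal Q})^\top M\,\partial_j\varphi_{\mathcal Q}$ into (2). The terms containing derivatives of $M$ give $J^\top CJ$. Of the six terms containing second derivatives of $\varphi_{\mathcal Q}$, four cancel in pairs. The other two both equal $(\partial_i\varphi_{\mathcal Q})^\top M\,\partial_j\partial_k\varphi_{\mathcal Q}$. This gives the usual transformation rule

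$$\check C=J^\top(CJ+M\dot J).$$

By (13), $P\dot{\tilde e}=J\dot{\check e}$. Therefore

$$\begin{aligned}
\tilde M\ddot{\tilde e}+(\tilde C+\tilde D)\dot{\tilde e}
&=P^\top\Big[M\tfrac{d}{dt}(P\dot{\tilde e})+(C+D)P\dot{\tilde e}\Big]\\
&=L^\top J^\top\Big[MJ\ddot{\check e}+M\dot J\dot{\check e}+(C+D)J\dot{\check e}\Big]\\
&=L^\top\big[\check M\ddot{\check e}+(\check C+\check D)\dot{\check e}\big].
\end{aligned}$$

Again by (13), $\tilde K_d\dot{\tilde e}+\tilde K_p\tilde e=L^\top(\check K_d\dot{\check e}+\check K_p\check e)$. Adding the two identities proves the first claim.

For the last claim, let $J_d,L_d$ be the values of $J,L$ at $\check q_d$. From $\dot{\tilde e}=J\dot{\check q}-J_d\dot{\check q}_d$ and $LJ=I$,

$$L\dot{\tilde e}-\dot{\check e}=(I-LJ_d)\dot{\check q}_d.$$

This vanishes if $\dot{\check q}_d=0$, if $L=L_d$, or if $J=J_d$, which covers the three cases. ∎

### B. Example for Remark 2 — Instability Without the Velocity Identity

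The mechanism is classical parametric resonance in Hill's equation [15]. Take $n=d=1$, $\mathcal Q=\check{\mathcal Q}=(0,\infty)$, $M=1$ and $D=g=0$. Set

$$\rho_{\mathcal Q}(q)=\tfrac23q^{3/2},\qquad\varphi_{\mathcal Q}=\rho_{\mathcal Q}^{-1},\qquad\check K_p=1,\qquad\check K_d=\kappa>0,$$

and choose the $\pi$-periodic reference

$$q_d(t)=1+\tfrac12\sin2t-\tfrac1{16}\cos^4t\in\big[\tfrac7{16},\tfrac32\big].$$

Then $P=1$ and $L=\sqrt q$. With $q=q_d+\tilde e$ and zero right-hand side, (12) reads

$$\ddot{\tilde e}+\kappa q\,\dot{\tilde e}+\tfrac23\sqrt q\,\big(q^{3/2}-q_d^{3/2}\big)=0. \tag{14}$$

Its linearization at the origin is $\ddot y+\kappa q_d\dot y+q_dy=0$.

First let $\kappa=0$. Put $h(t)=\frac14\int_0^t\cos^2s\,ds$ and $y=e^{h}\cos t$. Then

$$\ddot y=e^h\big[(\ddot h+\dot h^2-1)\cos t-2\dot h\sin t\big]=-q_d\,y,\qquad y(t+\pi)=-e^{\pi/8}y(t).$$

So the time-$\pi$ map of the linearization has the eigenvalue $-e^{\pi/8}$. This matrix depends continuously on $\kappa$, and hence keeps an eigenvalue of modulus greater than one for all sufficiently small $\kappa>0$.

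By Lyapunov's linearization theorem, a fixed point of a smooth map is unstable if the derivative there has an eigenvalue of modulus greater than one. Applied to the time-$\pi$ map of (14), this shows that the origin is unstable, so (12) is not locally ISS. Appending decoupled coordinates that the encoder ignores and the decoder sets to zero gives the same example for any $n>1$.

The instability concerns the unforced equation (12), not the controller. With an exact latent model, the actual closed loop in this example has $\check\Delta=0$, and its tracking error is locally exponentially stable by Theorems 1 and 2. Along that closed loop, the right-hand side of (12) is in general nonzero.
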